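# The Total Sum of Most Likely Matrices Derived from Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a traffic matrix or contingency table about which we know only upper bounds, on individual elements and on sums over various subsets. The most likely matrix is the one that can be realized in the greatest number of ways. Its total sum need not be the largest that the bounds allow, and we determine how far short it can fall.

With bounds on rows, columns, and elements, the most likely matrix contains at least 2/3 of the largest total. This holds in the Stirling approximation and, for integer bounds, for exact counting. For arbitrary subsets, in the Stirling approximation, the fraction is at least $1/(\kappa+1)$ if no two elements appear together in more than $\kappa$ of the sums, however many sums each element appears in. In particular it is at least 1/2 when the line sums of a matrix of any dimension are bounded. The constants are best possible (the last one in dimension 3 or more).

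We also characterize the families of margins for which the largest total is always reached, and show that for integer bounds the Stirling approximation changes the most likely matrix by at most an amount independent of the bounds.

## 1 Introduction

Consider a network carrying traffic from $n$ origins to $m$ destinations. Often we have no measurements of the traffic and know only capacities: how much an origin can send, how much a destination can receive, and how much can pass between a given pair or along a given link. The same happens with a contingency table for which only ceilings on some counts are available. In such cases the total sum of the matrix has to be inferred along with its elements.

**Most likely matrices and their total sum.** A matrix $X$ with non-negative integer elements $x_e$ and total sum $s$ can be built from $s$ distinguishable balls in
$$\#(X)=\frac{s!}{\prod_e x_e!}$$
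ways. Oikonomou [Oik11] calls the admissible matrix that maximizes this number the *most likely* one. The Stirling approximation replaces $\ln\#(X)$ by the concave function
$$G(X)=s\ln s-\sum_e x_e\ln x_e ,$$
which is maximized over admissible real matrices. We write $\hat X$ for the maximizer of $G$, $X^*$ for an integer maximizer of $\#$, and $\hat s, s^*$ for their totals. The largest total of an admissible real matrix is $s_{\max}$.

Adding a ball never decreases $\#(X)$, so one may expect that $\hat s=s_{\max}$. This is so in the problems with unknown total solved in §§3–6 of [Oik11], where $\hat X$ turns out to be the maximum entropy (MaxEnt) matrix of largest total. But take a $2\times2$ matrix with $x_{11}=0$ and all row and column sums at most 10. The integer matrices to which no ball can be added are
$$\begin{pmatrix}0&10-t\\10-t&t\end{pmatrix},\qquad t=0,\dots,10 .$$
The largest total, 20, occurs at $t=0$, with 184756 realizations. The most likely matrix has $t=3$, total 17, and 2333760 realizations. It gives up some balls in order to spread the rest more widely. Our question is *how much of the total the most likely matrix can give up*.

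**Summary and background.** The answer is governed by how the constraints overlap. Suppose that every element appears in at most $D$ bounded sums, and any two elements appear together in at most $\kappa$ of them, where $1\le\kappa\le D$. Bounds on individual elements are allowed and are not counted. Our main result, Theorem 3.1, is that the worst case is exactly
$$\sup\frac{s_{\max}}{\hat s}=\kappa+\min\Bigl(1,\frac{D-\kappa}{2}\Bigr). \tag{1.1}$$
In §2 we treat rows, columns, and elements, where the value 3/2 also holds for exact counting. The general case is in §3. In §4 we turn to the margins of multi-dimensional matrices, and in §5 we bound the distance from $X^*$ to $\hat X$.

The function $G$ is studied further in [Oik16], under the name *generalized entropy*, where its basic properties and concentration results are established. We claim no novelty for the fact that $\hat s$ can be less than $s_{\max}$; as we recall, an example equivalent to the one above appears there. We know of no earlier determination of the worst case.

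Two standard arguments come closest.

- A matrix to which nothing can be added has total at least $s_{\max}/D$, and this is all that can be said of such matrices, even when $\kappa=1$. Local improvement does better. A matching with no augmenting path of length at most 3 has at least 2/3 of the maximum size [HK73], and there are analogues for set packing, with ratios that still grow linearly in $D$ [HS89]. These results do not apply to $\hat X$, which can have short augmenting paths, as in the example.
- Maximizing $G$ resembles solving a linear program with an entropy penalty [Wee18], [AZM18]. There the loss is made small by lowering the weight of the penalty, and the basic estimate of the loss grows with the logarithm of the number of variables. Here there is no weight to choose.

The value (1.1) is at most $\kappa+1$, whatever $D$ and the size of the matrix may be.

## 2 Bounds on row sums, column sums, and individual elements

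We start with the simplest case in which the total can fall short, and use it to introduce the notation and the method.

### 2.1 Saturated matrices and covers

Call the positions in the matrix *cells*, and write $x(S)=\sum_{e\in S}x_e$ for a set $S$ of cells. The information consists of finitely many *constraints* $x(v)\le b_v$, with $b_v\ge0$. Each is either a *sum*, over an arbitrary set $v$ of cells, or an *element bound*, of which there is at most one per cell. Every cell lies in some constraint. A non-negative matrix satisfying the constraints is *admissible*.

Cells that lie in a constraint with $b_v=0$ are discarded, as are the constraints this leaves empty. We assume throughout that the number $N$ of remaining cells is at least 2.

A constraint is *tight* for $X$ if it holds with equality. An admissible $X$ is *saturated* if every cell lies in a tight constraint. The following product form is essentially in [Oik11].

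**Lemma 2.1.** *The matrix $\hat X$ is unique, positive, and saturated. Among admissible positive matrices it is characterized by the existence of numbers $\ell_v\ge0$, equal to 0 unless $v$ is tight, such that*
$$p_e:=\frac{\hat x_e}{\hat s}=\exp\Bigl(-\sum_{v\ni e}\ell_v\Bigr). \tag{2.1}$$

Whenever we speak of $X^*$, the bounds are integers. Adding a ball to cell $e$ multiplies $\#(X)$ by $(s+1)/(x_e+1)\ge1$. So some maximizer is saturated, and all are unless the maximum of $\#$ is 1. By $X^*$ we mean any saturated maximizer.

To bound $s_{\max}$ we use linear programming duality. A *cover* for $X$ is an assignment of weights $y_v\ge0$ to its tight constraints such that $c_e:=\sum_{v\ni e}y_v\ge1$ for every cell. Any admissible $X'$ has total at most $\sum_e c_ex'_e\le\sum_v y_vb_v$. Since $b_v=x(v)$ for tight $v$,
$$s_{\max}\le\sum_e c_ex_e . \tag{2.2}$$

Here is a cover for any saturated $X$, with total $s$, when each cell lies in at most $D$ sums and $D\ge2$. Call a tight sum $v$ *critical* if it contains a cell lying in no other tight constraint, and choose one such cell $f_v$, its *witness*. Give weight 1 to the critical sums and 1/2 to the other tight sums. A cell whose weights so far add up to less than 1 must have a tight element bound, and we give that bound the missing weight.

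Let $W$ be the set of witnesses, and $C$ the set of cells lying in $D$ critical sums. Then $c_e=D$ on $C$, $c_e=1\le D-1$ on $W$, and $c_e\le D-\frac12$ elsewhere. By (2.2),
$$s_{\max}\le\bigl(D-\tfrac12\bigr)s+\tfrac12\bigl(x(C)-x(W)\bigr). \tag{2.3}$$

### 2.2 Two thirds of the total

Now let the information about an $n\times m$ matrix be
$$\sum_j x_{ij}\le u_i,\qquad \sum_i x_{ij}\le v_j,\qquad x_{ij}\le w_{ij}. \tag{2.4}$$

**Theorem 2.2.** *Under (2.4), $\hat s\ge\frac23 s_{\max}$. If the bounds are integers, then also $s^*\ge\frac23s_{\max}$. In neither statement can 2/3 be increased.*

Here $D=2$, so by (2.3) it suffices to show that $x(C)\le x(W)$. Take $e\in C$, and let $f$ and $g$ be the witnesses of its row and its column. The pair $f,g$ determines $e$.

For $\hat X$, (2.1) gives $p_e\le p_fp_g$. Summing over $C$, we get $p(C)\le p(W)^2\le p(W)$.

For $X=X^*$, suppose that $x_e\ge1$. Remove a ball from $e$ and add one to each of $f$ and $g$. The result is admissible, because the column of $f$, the row of $g$, and the element bounds of both have slack at least 1. It cannot have more realizations, so
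$$(s+1)x_e\le(x_f+1)(x_g+1)\le x_fx_g+(x_f+x_g+1)\,x_e .$$
Since $s-x_f-x_g\ge x(C)$, it follows that $x(C)\,x_e\le x_fx_g$. This also holds when $x_e=0$. Summing over $C$ gives $x(C)^2\le x(W)^2$.

This proves both inequalities. The next example shows that the constant is best possible.

**Example 1.** Take $n+2$ nodes: a hub $h$, a gateway $o$, and $n$ local nodes. The hub may exchange traffic with every other node, and each local node may have internal traffic. All other $w_{ij}$ are 0, and those of the allowed cells are too large to matter. The row and column bounds are $n$ for $h$ and $o$, and 1 for each local node.

Then $s_{\max}=3n$, attained only by $x_{ho}=x_{oh}=n$, $x_{ii}=1$. The most likely matrix is
$$\hat x_{ho}=\hat x_{oh}=nt,\qquad \hat x_{hi}=\hat x_{ih}=1-t,\qquad \hat x_{ii}=t,$$
where $t$ is the root in $(0,1)$ of
$$(1-t)^2(2+t)=nt^3. \tag{2.5}$$
Indeed, its total is $\hat s=n(2+t)$, and all rows and columns but those of $o$ are tight. By (2.5) it has the form $\hat x_{ab}=\hat s\lambda_a\lambda_b$ required by Lemma 2.1, with $\lambda_o=1$, $\lambda_h=t/(2+t)$, and $\lambda_i=\sqrt{t/\hat s}$. As $t<(2/n)^{1/3}$,
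$$\frac{\hat s}{s_{\max}}=\frac{2+t}{3}\longrightarrow\frac23\qquad(n\to\infty).$$
If all bounds are multiplied by an integer $T$, then $\hat s$ and $s_{\max}$ are multiplied by $T$, while $|s^*-\hat s|$ stays bounded by Theorem 5.1 below. So $s^*/s_{\max}$ also comes arbitrarily close to 2/3.

For $n=5$ the root is $t=1/2$. With the bounds doubled, $\hat X$ is an integer matrix with 25 balls and about $1.1\cdot10^{21}$ realizations. The matrix with 30 balls has about $6.3\cdot10^{17}$.

## 3 Bounds on arbitrary sums

**Theorem 3.1.** *Let $1\le\kappa\le D$ be integers. Suppose that each cell lies in at most $D$ sums, and any two distinct cells lie together in at most $\kappa$ sums. Then, with or without element bounds,*
$$s_{\max}\le\rho\,\hat s,\qquad \rho=\begin{cases}\kappa,& D=\kappa,\\ \kappa+\frac12,& D=\kappa+1,\\ \kappa+1,& D\ge\kappa+2.\end{cases}$$
*For no pair $\kappa,D$ can $\rho$ be replaced by a smaller number.*

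For example, let the cells be origin–destination pairs, each with one fixed route, and let the $b_v$ be link capacities. If no two routes share more than $\kappa$ links, $\hat X$ carries at least $1/(\kappa+1)$ of the largest possible traffic, however long the routes are.

Saturation alone gives nothing of the kind. Under the constraints $x_0+x_i\le1$, $i=1,\dots,D$, we have $\kappa=1$ and $s_{\max}=D$, yet $x_0=1$ is a saturated solution.

### 3.1 The inequality

If $D=\kappa$, give weight 1 to every tight sum, and to the element bound of every cell lying in no tight sum. Then $c_e\le D$, and (2.2) gives the result.

If $D=\kappa+1$, we use (2.3). A cell $e\in C$ is determined by its $D$ critical sums $v$, and by (2.1), $p_e$ is at most the product of the corresponding $p_{f_v}$. Hence $p(C)\le p(W)^D\le p(W)$, as required.

It remains to prove $s_{\max}\le K\hat s$, with $K=\kappa+1$, for arbitrary $D$. This needs a different cover, built from the multipliers $\ell_v$.

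Number the cells so that $p_1\ge\dots\ge p_N$, and put $h_e=-\ln p_e>0$. Call the first cell of a constraint its *leader*. If $v$ has leader $f$, set
$$y_v=\ell_v/h_f .$$
Let $a_{fe}$ be the sum of the $y_v$ over the constraints that have leader $f$ and contain $e$. Thus $a_{fe}=0$ for $f>e$, and $c_e=\sum_f a_{fe}$. Equation (2.1) becomes
$$h_e=\sum_{f\le e}a_{fe}h_f . \tag{3.1}$$
Since $h_f\le h_e$ in this sum, $c_e\ge1$, so the $y_v$ are a cover. Also, (3.1) gives $a_{ff}\le1$, and so $a_{fe}\le a_{ff}\le1$.

The hypothesis on overlaps says that $K$ distinct constraints have at most one cell in common. Let $F$ be a set of $K$ cells, and expand $\prod_{f\in F}a_{fe}$ as a sum over the choices of one constraint led by each $f\in F$. The chosen constraints are distinct, so each choice occurs for at most one $e$. Therefore
$$\sum_e\prod_{f\in F}a_{fe}\le\prod_{f\in F}a_{ff}\le1\qquad\text{whenever }|F|=K. \tag{3.2}$$

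By (2.2), the next lemma completes the proof of the inequality.

**Lemma 3.2.** *Let $K\ge2$ be an integer, let $p_1\ge\dots\ge p_N$ be numbers in $(0,1)$ with sum 1, and put $h_e=-\ln p_e$. Suppose that the numbers $a_{fe}\in[0,1]$ vanish for $f>e$ and satisfy (3.1) and (3.2). Then $c_e=\sum_fa_{fe}$ satisfies*
$$\sum_e p_ec_e\le K .$$

The idea is that by (3.1), $p_e$ is a product of powers of probabilities at least as large, with exponents adding up to $c_e$. If $c_e>K$, the cell $e$ is less probable than some $K$-tuple of cells. By (3.2), different cells must essentially use different tuples, and all the tuples together have probability only 1. The proof is in §A.2.

### 3.2 The worst case

One construction shows that all three values of $\rho$ are best possible. Given $\kappa$, $L$, and $n$, take

- *main* cells $(i,j)$, for $1\le i\le L$ and $1\le j\le n$, with element bounds 1;
- *side* cells $\langle i,a\rangle$, for $1\le i\le L$ and $1\le a\le\kappa$;
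- *link* cells $[i,j]$, for $1\le i<L$ and $1\le j\le n$.

The sums are
$$x_{\langle i,a\rangle}+\sum_j x_{(i,j)}\le n,\qquad x_{(i,j)}+x_{[i,j]}\le1,\qquad x_{[i,j]}+x_{(i+1,j)}\le1 . \tag{3.3}$$
Two cells share at most $\kappa$ sums, and each cell lies in at most $\kappa+\min(2,L-1)$ sums. Filling the side and link cells shows that $s_{\max}\ge(\kappa L+L-1)n$. The most likely matrix nearly fills the main cells instead.

**Proposition 3.3.** *For fixed $\kappa$ and $L$, the system (3.3) has $\hat s=Ln+o(n)$ as $n\to\infty$.*

So $\liminf_n s_{\max}/\hat s\ge\kappa+1-1/L$. The choices $L=1$, $L=2$, and $L\to\infty$ give the three cases of Theorem 3.1.

## 4 Multi-dimensional matrices

Let the cells now be indexed by $d$ attributes. For $A\subseteq\{1,\dots,d\}$, an *$A$-slice* is the set of cells with given values of the attributes in $A$. Bounding the *margin* $A$ means bounding the sum over each $A$-slice. The margin $\emptyset$ is the total sum, and the margin $\{1,\dots,d\}$ consists of the individual elements.

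### 4.1 Bounds on all margins of a given order

Suppose that all margins with $|A|=k$ are bounded. Each cell lies in $D=\binom dk$ sums. Two cells differ in some attribute, so they share at most $\kappa=\binom{d-1}{k}$ sums. The difference $D-\kappa=\binom{d-1}{k-1}$ is 1 for $k=1$, and at least 2 for $2\le k\le d-1$.

**Theorem 4.1.** *Let $1\le k<d$. Over all $d$-dimensional matrices with bounds on all margins of order $k$ and on the individual elements,*
$$\sup\frac{s_{\max}}{\hat s}=\begin{cases}d-\frac12,&k=1,\\[1mm] \binom{d-1}{k}+1,&2\le k\le d-1.\end{cases}$$

The upper bounds are those of Theorem 3.1. For the lower bounds we place (3.3) inside a $d$-dimensional matrix; see §A.3.

The case $k=d-1$ is that of *line sums*. A saturated matrix may then contain as little as $1/d$ of the largest total, whereas $\hat X$ contains at least half of it in every dimension.

### 4.2 Margins that guarantee the largest total

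Let $\mathcal A$ be a non-empty family of margins, and let $\mathcal A_i$ consist of those members that contain attribute $i$. Call $\mathcal A$ *hierarchical* if any two of $\mathcal A_1,\dots,\mathcal A_d$ are disjoint or one contains the other. The condition and its name come from the theory of database queries [DS07], and differ from the usage in log-linear models.

**Theorem 4.2.** *Suppose that the information consists of bounds on the margins in $\mathcal A$ and nothing else.*

*(a) If $\mathcal A$ is hierarchical, every saturated matrix has total $s_{\max}$. In particular, $\hat X$ is the MaxEnt matrix among the admissible matrices of largest total.*

*(b) Otherwise, there are sizes and bounds for which $\hat s/s_{\max}$ is arbitrarily close to 2/3.*

Part (a) is akin to the success of greedy flow algorithms on series-parallel networks [BBT85].

In two dimensions, a family fails to be hierarchical exactly when it contains the rows, the columns, and the elements. The combinations solved in §§3–6 of [Oik11] all omit one of the three, which explains why the largest total appears there.

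## 5 Exact counting

When the total is known, maximizing $\#(X)$ is a separable concave problem, and integer solutions of such problems lie near continuous ones [HS90]. When it is not known, the term $\ln s!$ is convex and couples all the cells. Nevertheless $X^*$ stays close to $\hat X$.

Form the 0–1 matrix whose rows are the indicator vectors of the sums, together with a row of ones. Let $\Delta$ be the largest absolute value of its subdeterminants. It does not depend on the bounds.

**Theorem 5.1.** *For all integer bounds, every $X^*$ satisfies*
$$|s^*-\hat s|\le N\Delta(\Delta+1),\qquad |x^*_e-\hat x_e|\le N\Delta(\Delta+1)\quad\text{for all }e.$$
*Under (2.4) we have $\Delta=1$, so these differences are at most $2nm$.*

Hence, under the hypotheses of Theorem 3.1 and with integer bounds,
$$s^*\ge s_{\max}/\rho-N\Delta(\Delta+1). \tag{5.1}$$

**Example 2.** The order $nm$ cannot be improved. For a positive integer $T$, let $X$ have $x_{11}=T^2$, the rest of its first row and column equal to $T$, and zeros elsewhere. Use its row and column sums as bounds, with element bounds too large to matter. Every saturated matrix then has exactly these sums.

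Put $\lambda_1=\mu_1=T$, and let the other $\lambda_i,\mu_j$ be 1. The product $\prod(\lambda_i\mu_j)^{x_{ij}}$ is the same for all matrices with the given sums, and each element of $X$ maximizes $(\lambda_i\mu_j)^x/x!$ over the integers $x\ge0$. So $X$ maximizes $\#$. On the other hand, $\hat X$ is the gravity matrix $u_iv_j/s$, and
$$\hat x_{11}-x_{11}=\frac{(n-1)(m-1)\,T}{T+n+m-2}\longrightarrow(n-1)(m-1)\qquad(T\to\infty).$$

## 6 Conclusion

Table 6.1 compares the total of $\hat X$ with what saturation alone guarantees. The guarantee for a saturated matrix depends on the number of sums containing *one* cell. For $\hat X$, the number containing *two* cells suffices.

| Upper bounds on | Any saturated matrix | $\hat X$ |
|---|---|---|
| A hierarchical family of margins | $1$ | $1$ |
| Rows, columns, and elements | $1/2$ | $2/3$ |
| Margins of order 1 and elements, $d\ge2$ | $1/d$ | $2/(2d-1)$ |
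| Margins of order $k$ and elements, $2\le k<d$ | $1/\binom dk$ | $1/\bigl(\binom{d-1}{k}+1\bigr)$ |
| Lines and elements, $d\ge3$ | $1/d$ | $1/2$ |
| Arbitrary sums, $D\ge\kappa+2$ | $1/D$ | $1/(\kappa+1)$ |

*Table 6.1: The fraction of $s_{\max}$ guaranteed in each case.*

The first two rows also hold for $X^*$. In the other rows we have proved the bound for $X^*$ only with the additive term in (5.1). We do not know whether that term can be dropped when $s^*$ is compared with the largest total of an admissible integer matrix.

## Appendix A. Auxiliary results and proofs

### A.1 Proofs for §2

**Proof of Lemma 2.1.** The admissible set is compact. It contains a positive matrix, at which $G>0$ because $N\ge2$. So a maximizer exists and is not zero. If it had a zero element, moving a distance $\varepsilon$ towards a positive matrix would gain a term of order $\varepsilon\ln(1/\varepsilon)$ and lose only $O(\varepsilon)$. Hence it is positive.

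We have $\partial G/\partial x_e=\ln(s/x_e)$. The second derivative of $G$ in a direction $g$ is
$$\Bigl(\sum_e g_e\Bigr)^2\Big/s-\sum_e g_e^2/x_e .$$
By the Cauchy–Schwarz inequality this is negative unless $g$ is proportional to $X$, when it is 0. So $G$ is concave, and two maximizers are proportional. They are then equal, since $G(TX)=T\,G(X)$.

The constraints are linear, so the Karush–Kuhn–Tucker conditions, which are (2.1), are necessary and sufficient. Finally $p_e<1$, so each cell lies in a constraint with $\ell_v>0$, and this constraint is tight. $\square$

### A.2 Proofs for §3

We use the following known rounding procedure [DT98], [Sri01].

**Lemma A.1.** *Let $z$ be a non-negative vector whose sum is an integer. There is a random integer vector $\nu$ with the same sum such that $\nu_f\in\{\lfloor z_f\rfloor,\lceil z_f\rceil\}$, $\mathbb E\,\nu_f=z_f$, and $\mathbb E\prod_{f\in F}\nu_f\le\prod_{f\in F}z_f$ for every set $F$.*

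**Proof.** If some coordinate is not an integer, then at least two are not. Add $\delta$ to one and subtract it from the other. Here $\delta$ has mean 0 and takes two values: the nearest positive and negative ones that make one of the two coordinates an integer. Each product $\prod_{f\in F}z_f$ is a concave function of $\delta$, so its expectation does not increase. Repeat until all coordinates are integers. $\square$

**Proof of Lemma 3.2.**

*Adjusting the exponents to have sum $K$.* For each $e$, define successively
$$z_{fe}=\min\Bigl(a_{fe},\,K-\sum_{g<f}z_{ge}\Bigr)\quad(f<e),\qquad z_{ee}=K-\sum_{f<e}z_{fe},$$
and put $z_{fe}=0$ for $f>e$. These numbers are non-negative, and $\sum_fz_{fe}=K$. Let
$$q_e=\prod_f p_f^{\,z_{fe}},\qquad t_e=\max\{h_f: z_{fe}>0\}\le h_e .$$
We claim that
$$\ln\frac{q_e}{p_e}=\sum_f(a_{fe}-z_{fe})h_f\ \ge\ (c_e-K)\,t_e . \tag{A.1}$$
The equality is (3.1). For the inequality, note that the differences $a_{fe}-z_{fe}$ add up to $c_e-K$.

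- If $z_{ee}>0$, all the differences with $f<e$ vanish and $t_e=h_e$, so equality holds.
- If $z_{ee}=0$, all the differences are non-negative. A positive difference at $f$ implies that $z_{ge}=0$ for all $g>f$, and so $h_f\ge t_e$.

This proves (A.1). Using $\ln u\le u-1$ and then $t_e\le h_e$, we obtain
$$p_e(c_e-K)\le\frac{q_e-p_e}{t_e}\le\frac{q_e}{t_e}-\frac{p_e}{h_e}.$$
It therefore suffices to prove
$$\sum_e\frac{q_e}{t_e}\le\sum_e\frac{p_e}{h_e}. \tag{A.2}$$

*Rounding the exponents.* Let $\nu^{(e)}$ be the random vector that Lemma A.1 produces from $(z_{fe})_f$. For a non-negative integer vector $\nu$ with sum $K$, write
$$p^\nu=\prod_f p_f^{\nu_f},\qquad \varphi(\nu)=\frac1K\sum_f\frac{\nu_f}{h_f}.$$
By Jensen's inequality, $q_e\le\mathbb E\,p^{\nu^{(e)}}$. Every $f$ in the support of $\nu^{(e)}$ has $z_{fe}>0$, so $1/t_e\le\varphi(\nu^{(e)})$. Hence
$$\sum_e\frac{q_e}{t_e}\le\sum_\nu p^\nu\varphi(\nu)\sum_e\Pr(\nu^{(e)}=\nu). \tag{A.3}$$

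*Counting how often a vector is used.* We show that for each $\nu$,
$$\sum_e\Pr(\nu^{(e)}=\nu)\le\#(\nu)=\frac{K!}{\prod_f\nu_f!}. \tag{A.4}$$
Consider the non-zero terms on the left.

- If $\nu_e>0$, then $e$ is the last cell in the support of $\nu$. There is at most one such term, and it is at most 1.
- If $\nu_e=0$, the support $F$ of $\nu$ lies before $e$, where $z_{fe}\le a_{fe}\le1$. So $\nu$ is the indicator vector of $F$, and $|F|=K$. By Lemma A.1 the term is at most $\prod_{f\in F}a_{fe}$. By (3.2), all such terms add up to at most 1.

So the left side of (A.4) is at most $2\le K!=\#(\nu)$ if $\nu$ is a 0–1 vector, and at most 1 otherwise.

By (A.4), the right side of (A.3) is at most $\sum_\nu\#(\nu)p^\nu\varphi(\nu)$. This is the mean of $\varphi$ under the multinomial distribution with $K$ trials and probabilities $p$. There $\nu_f$ has mean $Kp_f$, so $\varphi$ has mean $\sum_f p_f/h_f$. This proves (A.2). $\square$

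**Proof of Proposition 3.3.** The following estimates are uniform over admissible $X$. Since $s=O(n)$, we have $s\ln s=s\ln n+O(n)$. Likewise $x\ln x=x\ln n+O(n)$ for each of the $\kappa L$ side cells. The other $O(n)$ cells have values in $[0,1]$, so each has $|x\ln x|\le1$. Hence
$$G(X)=M(X)\ln n+O(n),$$
where $M(X)$ is the sum over the main and link cells. The matrix with all main cells equal to 1 and all others 0 is admissible and has $M=Ln$. So $M(\hat X)\ge Ln-o(n)$.

Fix $i$. For each $j$, the main and link cells with second index $j$, other than $(i,j)$, split into $L-1$ of the pairs constrained in (3.3). Therefore
$$M(\hat X)\le(L-1)n+\sum_j\hat x_{(i,j)} .$$
It follows that $\sum_j\hat x_{(i,j)}=n-o(n)$ for every $i$. By (3.3), the side and link cells then have total $o(n)$. $\square$

### A.3 Proofs for §4

**Proof of Theorem 4.1.** We give the cells of §3.2 distinct positions in a $d$-dimensional matrix, so that each sum in (3.3) consists of exactly the occupied positions in some slice of order $k$. Unoccupied positions get element bound 0, and all bounds not prescribed in §3.2 are made too large to matter. Proposition 3.3 then gives the result. A *fresh* value of an attribute means one used by no other cell.

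*The case $k=1$.* Take $\kappa=d-1$ and $L=2$. Assign an attribute to each sum:

- attribute $a$ to the sum containing $\langle1,a\rangle$;
- attribute $a+1$ to the sum containing $\langle2,a\rangle$;
- attribute $d$ to the pairs $\{(1,j),[1,j]\}$;
- attribute 1 to the pairs $\{[1,j],(2,j)\}$.

Sums with the same attribute are disjoint. For each cell and attribute, take as value the name of the sum with that attribute which contains the cell, or a fresh value if there is none. Distinct cells lie in different collections of sums, so their positions are distinct.

*The case $2\le k\le d-1$.* Take $\kappa=\binom{d-1}k$ and any $L$. Index the side cells by the $k$-subsets $A$ of $\{1,\dots,d-1\}$, and let $B=\{3,\dots,k\}$, which is empty if $k=2$.

- The main cell $(i,j)$ has value 0 on $B$, value $j$ in attribute $d$, and value $i$ elsewhere.
- The side cell $\langle i,A\rangle$ agrees with $(i,1)$ on $A$, and is fresh elsewhere.
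- The link cell $[i,j]$ has values $i$, $i+1$, $j$ in attributes $1$, $2$, $d$, has value 0 on $B$, and is fresh elsewhere.

Consider the $A$-slice through $\langle i,A\rangle$. It contains no other side cell. Since $A\not\subseteq B$, its main cells are exactly the $(i,j)$, $1\le j\le n$. It could contain a link cell only if $A=\{1,\dots,k\}$, and then the link cell would need equal values in attributes 1 and 2, which it does not have.

The slices of types $B\cup\{1,d\}$ and $B\cup\{2,d\}$ through $[i,j]$ each contain one other cell, namely $(i,j)$ and $(i+1,j)$ respectively. So we have all the sums of (3.3). $\square$

**Proof of Theorem 4.2.** (a) We keep the discarded cells, which lie in tight slices with bound 0. It suffices to show that any collection of slices with types in a hierarchical family which covers the matrix contains a partition of the matrix. Applied to the tight slices of a saturated $X$, this gives a cover with all $c_e=1$, and (2.2) gives $s=s_{\max}$. The statement about $\hat X$ follows, because at fixed total $G$ differs from the entropy by a constant.

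We use induction on $d$. If the collection contains the slice of type $\emptyset$, we are done; this includes the case $d=0$. Otherwise, the distinct maximal sets among the $\mathcal A_i$ partition the non-empty members of $\mathcal A$ into groups, and different groups use disjoint sets of attributes.

Suppose that for each group, some cell is missed by all slices of the collection with types in that group. Taking from each such cell the attributes used by its group, we obtain a cell missed by the whole collection, which is impossible.

So the slices of a single group $\mathcal A_i$ cover the matrix. They all fix attribute $i$. Hence each section with attribute $i$ fixed is covered by slices lying inside it. The types $A\setminus\{i\}$, $A\in\mathcal A_i$, form a hierarchical family on $d-1$ attributes, and the induction hypothesis partitions each section.

(b) There are attributes $i,j$ and three members of $\mathcal A$ whose intersections with $\{i,j\}$ are $\{i\}$, $\{j\}$, and $\{i,j\}$. Let every other attribute have a single value. These three margins become the rows, columns, and elements of a two-dimensional matrix. Bound them as in Example 1, and make the other bounds too large to matter. $\square$

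### A.4 Proofs for §5

**Proof of Theorem 5.1.** We begin with the decomposition of [CGST86]. Consider the linear functionals $\phi$ given by the coordinates, the sums, and the total. The vectors $g$ for which each $\phi(g)$ is zero or has the sign of $\phi(X^*-\hat X)$ form a pointed cone. By Cramer's rule, its extreme rays are spanned by integer vectors with all $|\phi(g)|\le\Delta$. By Carathéodory's theorem,
$$X^*-\hat X=\sum_i\alpha_ig_i,\qquad\alpha_i>0,$$
with at most $N$ such vectors $g_i$. Every matrix $\hat X+\sum\beta_ig_i$ with $0\le\beta_i\le\alpha_i$ is admissible. It suffices to prove that $\sum\alpha_i\le N(\Delta+1)$.

Let $J=\{i:\alpha_i>1\}$, which we may assume is not empty, and put
$$\Lambda=\sum_{i\in J}(\alpha_i-1),\qquad\delta=\sum_{i\in J}(\alpha_i-1)g_i .$$
Let $P$ and $-Q$ be the sums of the positive and of the negative elements of $\delta$. Then
$$s^*-\hat s=P-Q+r,\qquad|r|\le N\Delta. \tag{A.5}$$
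For $i\in J$, both $\hat X+g_i$ and $X^*-g_i$ are admissible. Since $\hat X$ and $X^*$ are saturated, $g_i$ has both a positive and a negative element. The $g_i$ are integer vectors and there is no cancellation among them, so $P,Q\ge\Lambda>0$.

Fix $g=g_i$ with $i\in J$, and let $\sigma=\sum_eg_e$. The optimality of $\hat X$ gives
$$\sum_eg_e\ln\hat x_e\ge\sigma\ln\hat s. \tag{A.6}$$
Next, $X^*-g=\hat X+\delta+\sum_{j\ne i}\min(\alpha_j,1)g_j$. Thus $x^*_e-g_e\ge\hat x_e+\delta_e>0$ where $g_e>0$, and $0<x^*_e-g_e\le\hat x_e+\delta_e$ where $g_e<0$. We also have $s^*>0$, by saturation. The optimality of $X^*$ and the inequality $a!/b!\ge b^{\,a-b}$, valid for integers $a\ge0$ and $b\ge1$, give
$$1\ge\frac{\#(X^*-g)}{\#(X^*)}=\frac{(s^*-\sigma)!}{s^*!}\prod_e\frac{x^*_e!}{(x_e^*-g_e)!}\ge(s^*)^{-\sigma}\prod_e(\hat x_e+\delta_e)^{g_e}.$$
Take logarithms, subtract (A.6), and add over $i\in J$ with weights $\alpha_i-1$:
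$$\sum_e\delta_e\ln\Bigl(1+\frac{\delta_e}{\hat x_e}\Bigr)\le(P-Q)\ln\frac{s^*}{\hat s}.$$
The function $u\ln(1+u)$ is convex for $u>-1$. Applying Jensen's inequality with weights $\hat x_e/\hat s$, separately to the positive and negative parts of $\delta$, we get
$$P\ln\frac{\hat s+P}{\hat s}+Q\ln\frac{\hat s}{\hat s-Q}\le(P-Q)\ln\frac{s^*}{\hat s}.$$
Both terms on the left are positive, so $P\ne Q$.

- If $P>Q$, the inequality forces $s^*\ge\hat s+P$, and (A.5) gives $Q\le r$.
- If $P<Q$, it forces $s^*\le\hat s-Q$, and (A.5) gives $P\le-r$.

In both cases $\Lambda\le N\Delta$, so $\sum\alpha_i\le N+\Lambda\le N(\Delta+1)$.

Under (2.4), the rows together with the whole matrix form one laminar family of sets (any two are disjoint or nested), and the columns form another. The incidence matrix of a union of two laminar families is totally unimodular [Sch03, Ch. 41]. Hence $\Delta=1$. $\square$
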